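\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Restarted Max-Product Belief Propagation for Linear Programming:
An Iteration Bound Independent of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Shin proved that max-product belief propagation (BP) solves a linear program (LP) if the optimum is unique and integral, each variable lies in at most two factors, and the factors have an exchange property at the optimum. Their iteration bound is proportional to $w_{\max}/\rho$, the ratio of the largest weight to the sharpness of the optimum. This ratio can be exponential in the input size. We show that restarts remove it, together with the assumptions of uniqueness and integrality. If the exchange property holds at all satisfying assignments, as in all of their applications, a sequence of BP runs on the same factor graph, with randomly perturbed weights, finds exact primal and dual optima. For $n$ variables, the expected total number of iterations is
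$O(n^3\min\{n\log n,\log(2+nw_{\max}/\rho)\})$, and it is smaller by a factor of $n$ for integral polytopes. When the exchange property holds only around a unique optimum, we recover the bound of Park and Shin and extend their theorem to fractional optima. Applications include shortest path, assignment, fractional matching, edge cover and weighted matroid intersection.
\end{abstract}

\section{Introduction}

Max-product belief propagation (BP) searches for a most likely assignment of a graphical model (GM) by exchanging messages between variables and factors. It is exact on trees. On graphs with cycles it is used because its updates are simple and local, although it can oscillate or settle on a wrong answer.

Many of the known guarantees on graphs with cycles come from linear programming (LP). They cover bipartite matching \cite{BSS}, matching and $b$-matching in general graphs \cite{SMW,BBCZ}, shortest path \cite{RT}, network flow \cite{GSW,RMC}, and some packing and covering problems \cite{EH}. Park and Shin \cite{PS} gave a criterion that explains many of these results. BP converges if (C1) the LP has a unique optimum, which is integral, (C2) each variable lies in at most two factors, and (C3) the factors have an exchange property at the optimum. Their bound is $(w_{\max}/\rho+1)K$ iterations. Here $w_{\max}$ is the largest absolute weight, $\rho$ is the least rate at which the cost grows away from the optimum, and $K$ depends on the constraint matrix.

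Such a bound is only pseudo-polynomial, and the analysis is not to blame: Holldack \cite{Hol} showed that BP can need exponentially many iterations, in the input size, on the assignment problem. BP also fails on matching and packing problems whose LP optimum is fractional \cite{SMW,EH}. Two earlier works therefore combine several runs of BP. Gamarnik, Shah and Wei \cite{GSW} obtain a randomized $(1+\eps)$-approximation for min-cost flow in time polynomial in the size of the network and in $1/\eps$. Ahn, Park, Chertkov and Shin \cite{APCS} solve minimum weight perfect matching with polynomially many runs, but the length of each run is governed by the bound of \cite{PS}. An annealed sum-product scheme for LPs is proposed in \cite{GSC}. We know of no earlier result in which runs of max-product BP on the given factor graph solve these LPs exactly, for all weights, in polynomially many iterations.

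\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, gives such a bound. Assume C2, and assume the exchange property at every satisfying assignment of each factor. Then a sequence of BP runs finds an optimal solution and a dual certificate in an expected total of
\[
O\big(n^3\min\{\,n\log n,\ \log(2+nw_{\max}/\rho)\,\}\big)
\]
iterations. The dependence on $w_{\max}/\rho$ thus drops from linear to logarithmic, and the total is $O(n^4\log n)$ for arbitrary real weights. Condition C1 is not needed. All runs use the given factor graph and the usual update rule. They differ only in their initial messages and in a random perturbation of the weights.

The deterministic part of the analysis gives a second result, Theorem~\ref{thm:local}, which needs the exchange property only around a unique optimum. For an integral optimum it concerns BP without restarts and implies the bound of \cite{PS}. For a fractional optimum it shows that restarting each message from the middle of its recent range gives the exact solution after finitely many iterations.

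The proof uses no computation trees. It rests on three facts about BP. First, the restart just described cancels exactly the oscillation caused by fractional variables. Second, once BP has settled, its least confident recent messages determine an optimal dual solution, from which a run with smaller noise can start. Third, a short run from strongly polarized messages measures the suboptimality of the current solution up to a polynomial factor. This allows noise levels at which nothing changes to be skipped.

The surrounding ideas are classical. Halving a cost tolerance while reusing dual variables is cost scaling \cite{Ber,GT}, and a link between BP and the auction algorithm appears in \cite{BSS}. Skipping scales to remove the dependence on the weights goes back to \cite{Tar,GT}. Random perturbation follows the Isolation Lemma \cite{MVV}, which was applied to BP in \cite{GSW,BCMR}. Dual solutions are used to analyze BP in \cite{BBCZ}. Other borrowed ideas are credited where they are used.

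\subsection{Organization}

Section~\ref{sec:pre} fixes the model and the notation. Section~\ref{sec:main} describes the restarts and states the theorems, and Section~\ref{sec:app} applies them. All proofs of the theorems are in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphical Model}

Let $n\ge2$ and $0\neq w\in\R^n$. We consider the GM
\begin{equation}\label{eq:gm}
\Pr[X=x]\ \propto\ \prod_i e^{-w_ix_i}\prod_{\alpha\in F}\psi_\alpha(x_\alpha),
\qquad x\in\{0,1\}^n,
\end{equation}
where $\psi_\alpha$ is the indicator of a set $\cR_\alpha\subset\{0,1\}^\alpha$. Two factors may involve the same variables. Write $F_i=\{\alpha\in F:i\in\alpha\}$ and $\cP_\alpha=\conv\cR_\alpha$. The associated LP is
\begin{equation}\label{eq:lp}
\text{minimize }\ w\cdot x\quad\text{over}\quad
\cP=\{x\in[0,1]^n: x_\alpha\in\cP_\alpha\text{ for all }\alpha\in F\}.
\end{equation}
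We assume $\cP\ne\emptyset$. Let $\OPT$ be the optimal value and $X^*$ the optimal set, and put
\[
w_{\max}=\|w\|_\infty,\qquad
\rho=\inf_{x\in\cP\setminus X^*}\frac{w\cdot x-\OPT}{\dist_1(x,X^*)}\in(0,\infty].
\]
The conditions of \cite{PS} are as follows.
\begin{itemize}
\item[C1.] LP \eqref{eq:lp} has a unique optimum $x^*$, and $x^*$ is integral.
\item[C2.] $|F_i|\le2$ for every $i$.
\item[C3.] Each factor $\alpha$ has the exchange property at $x^*_\alpha$.
\end{itemize}
Call $i$ \emph{shared} if $|F_i|=2$ and \emph{private} if $|F_i|=1$. A factor $\alpha$ has the \emph{exchange property at} $y\in\cR_\alpha$ if the following holds for every $y'\in\cR_\alpha$ and every $i$ with $y'_i\neq y_i$. There is a set of coordinates, containing $i$ and at most two shared variables in all, such that swapping these coordinates between $y$ and $y'$ gives two members of $\cR_\alpha$. We also use the version of C3 that does not refer to the optimum:
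\begin{itemize}
\item[C3$^*$.] Each factor $\alpha$ has the exchange property at every point of $\cR_\alpha$.
\end{itemize}

In \cite{PS}, $\cP_\alpha$ is replaced by any system of inequalities whose binary solutions form $\cR_\alpha$. The resulting polytope contains $\cP$ and has the same integral points. Hence their C1 implies ours, and our $\rho$ is then at least theirs.

We assume C2 throughout and make two normalizations. Variables in no factor are optimized separately and removed. If a factor forces the value of a variable, that value is substituted and the variable is removed, and this is repeated as long as possible. These steps preserve all the conditions above.

Let $V$ be the set of shared variables and $V_\alpha=\alpha\cap V$. For $u\in\{0,1\}^{V_\alpha}$, let $f_\alpha(u)$ be the least total weight of the private variables in an extension of $u$ to a member of $\cR_\alpha$, or $\infty$ if there is no extension. We never perturb the weights of private variables, so the functions $f_\alpha$ stay fixed. For $c\in\R^{V_\alpha}$, write $f^c_\alpha(u)=f_\alpha(u)+c\cdot u$.

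\subsection{Max-Product Belief Propagation}

We represent a message by the logarithm of its value at $0$ divided by its value at $1$. For $i\in V$ with $F_i=\{\alpha,\beta\}$, one iteration of max-product BP is
\begin{equation}\label{eq:bp}
\begin{split}
m^t_{\alpha\to i}&=\min_{u:u_i=1}\Big[f_\alpha(u)+\sum_{j\in V_\alpha\setminus i}m^t_{j\to\alpha}u_j\Big]
-\min_{u:u_i=0}\Big[f_\alpha(u)+\sum_{j\in V_\alpha\setminus i}m^t_{j\to\alpha}u_j\Big],\\
m^{t+1}_{i\to\beta}&=w_i+m^t_{\alpha\to i}.
\end{split}
\end{equation}
A private variable always sends its own weight, which is included in $f_\alpha$. Initial messages are finite, and by the normalization all later messages are finite too.

The \emph{estimate} of a shared variable at iteration $t$ is $0$, $1$ or $\frac12$ according as the belief $w_i+m^t_{\alpha\to i}+m^t_{\beta\to i}$ is positive, negative or zero. For a private variable of $\alpha$, consider the members of $\cR_\alpha$ that are cheapest under the incoming messages. The estimate is their common value at that variable, or $\frac12$ if they disagree. This is the usual decision rule, with a tie read as $\frac12$.

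Messages can be compared with dual solutions. For each $i\in V$ fix signs $o_{i\alpha}=-o_{i\beta}\in\{\pm1\}$. A \emph{price vector} $z\in\R^V$ splits each shared weight between its two factors:
\[
\lambda_{i\alpha}(w,z)=\frac{w_i}2+o_{i\alpha}z_i,\qquad
D(w,z)=\sum_{\alpha\in F}\min_u f_\alpha^{\lambda(w,z)}(u),
\]
where $f_\alpha^\lambda$ uses the vector $(\lambda_{i\alpha})_{i\in V_\alpha}$. By LP duality, $\max_zD(w,z)=\OPT$. Let $Z(w)$ be the set of maximizers. We identify the message $m_{i\to\alpha}$ with the \emph{price}
\[
p_{i\alpha}=o_{i\alpha}\big(m_{i\to\alpha}-w_i/2\big).
\]
Thus $m_{i\to\alpha}=\lambda_{i\alpha}(w,z)$ exactly when $p_{i\alpha}=z_i$.

\section{Convergence and Correctness of Restarted Belief Propagation}\label{sec:main}

\subsection{Restarts and Convergence Criteria}

A \emph{round} consists of $4n$ iterations of \eqref{eq:bp}. Let $\underline p_{i\alpha}$ and $\overline p_{i\alpha}$ be the smallest and largest values of $p^t_{i\alpha}$ for $2n\le t\le4n$. The round \emph{outputs} its last estimate $\hat x$ and the price vector
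\begin{equation}\label{eq:readoff}
\hat z_i=\tfrac12\Big(\max\{\underline p_{i\alpha},\underline p_{i\beta}\}+\min\{\overline p_{i\alpha},\overline p_{i\beta}\}\Big),
\qquad F_i=\{\alpha,\beta\}.
\end{equation}
In a sequence of \emph{consecutive rounds}, each round starts from the prices $(\underline p_{i\alpha}+\overline p_{i\alpha})/2$ of the previous one.

The output of a round with weights $w'$ is checked by the following \emph{test}. Each factor $\alpha$ looks for a minimizer $v$ of $f_\alpha^{\lambda(w',\hat z)}$ that agrees with $\hat x$ on the coordinates of $V_\alpha$ where $\hat x$ is integral. It accepts if it finds one and $2\hat x_{V_\alpha}-v$ is also a minimizer. It then sets its private coordinates of $\hat x$ to the average of cheapest extensions of these two points. The test is passed if all factors accept. In that case $\hat x$ is a half-integral point of $\cP$ and $w'\cdot\hat x=D(w',\hat z)$. So $\hat x$ is optimal for $w'$, and $\hat z\in Z(w')$.

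\paragraph{Scaling BP.}
Let $B=150n^2$. Set $z=0$ and $\eps=\|w\|_1$, and repeat the following \emph{stage}.
\begin{enumerate}
\item Draw $\xi$ uniformly from $[-1,1]^V$. Write $w_\theta=w+\theta\eps\xi$ for the weight vector with this perturbation on the shared variables.
\item With weights $w_1$, run $B$ consecutive rounds from the prices $p_{i\alpha}=z_i$. Let $(\hat x,\hat z)$ be the last output. If it fails the test, end the stage and keep $z$ and $\eps$.
\item With weights $w_{1-1/(12n)}$, run $B$ consecutive rounds from the same initial prices. Let $\hat z'$ be the last price vector output.
\item With the true weights $w$, run one round from the prices
\[
p_{i\alpha}=\begin{cases}
\hat z_i+12n(\hat z'_i-\hat z_i)&\text{if }\hat x_i=\frac12,\\
\hat z_i+2n\eps\,o_{i\alpha}(1-2\hat x_i)&\text{otherwise.}
\end{cases}
\]
Let $\tilde z$ be the price vector output, and let $\Gamma=w\cdot\hat x-D(w,\tilde z)\ge0$.
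\item If $\Gamma=0$, return $(\hat x,\tilde z)$. If $0<\Gamma<\eps/2$, set $(z,\eps)\leftarrow(\tilde z,\Gamma)$. Otherwise set $(z,\eps)\leftarrow(\hat z,\eps/2)$.
\end{enumerate}
Step 2 solves a perturbed LP. Steps 3 and 4 measure how good that solution is for the true weights.

\begin{theorem}\label{thm:main}
Suppose that GM \eqref{eq:gm} satisfies C2 and C3$^*$. Then Scaling BP halts with probability one. It returns an optimal solution $\hat x\in\{0,\frac12,1\}^n$ of LP \eqref{eq:lp} and an optimal price vector $\tilde z\in Z(w)$. The expected total number of BP iterations is
\[
O\Big(n^3\min\Big\{n\log n,\ \log\Big(2+\frac{nw_{\max}}\rho\Big)\Big\}\Big).
\]
If all vertices of $\cP$ are integral, one may take $B=20n$, and the factor $n^3$ becomes $n^2$. The implied constants are absolute.
\end{theorem}

The second theorem uses no perturbation. When $x^*$ is integral, its hypotheses are exactly C1--C3.

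\begin{theorem}\label{thm:local}
Suppose that C2 holds, that LP \eqref{eq:lp} has a unique optimum $x^*$, and that each factor $\alpha$ has the exchange property at the vertices of the smallest face of $\cP_\alpha$ containing $x^*_\alpha$. Then $x^*$ is half-integral. For arbitrary initial messages, let
$R=\min_{z\in Z(w)}\max_{i,\alpha}|p^0_{i\alpha}-z_i|$.\footnote{If $\cP$ is a single point, read $\rho$ in this theorem as any positive number.}
\begin{itemize}
\item[(a)] If $x^*$ is integral, the estimate of BP without restarts equals $x^*$ at every iteration $t\ge R/\rho+n$.
\item[(b)] In a sequence of consecutive rounds, every round after the first $\lceil4R/\rho\rceil+4n$ outputs $x^*$ and a point of $Z(w)$, whether or not $x^*$ is integral.
\end{itemize}
\end{theorem}

\subsection{Remarks on Theorems \ref{thm:main} and \ref{thm:local}}

\paragraph{Comparison with the bound of Park and Shin.}
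They write their LP, including the box constraints, as $Ax\ge b$ with rows of Euclidean length one. Their constant $K$ is the maximum of $\|A_I^{-1}\mathbf 1\|_1$ over the invertible $n\times n$ row submatrices $A_I$. The box constraints show that $K\ge n$. Under their hypotheses, take a basic optimal dual solution $y=(A_I^{-1})^{\top}w\ge0$. Then
$\|y\|_1=w\cdot A_I^{-1}\mathbf 1\le Kw_{\max}$.
Group the terms of $A_I^\top y=w$ by factor, giving each box constraint to a factor of its variable. This is a splitting $\lambda(w,z)$ under which $x^*$ is optimal in every factor, so $z\in Z(w)$. Its entries have absolute value at most $Kw_{\max}$. For the standard initialization $m^0=0$ we therefore have
\[
R/\rho+n\le(w_{\max}/\rho+1)K,
\]
and Theorem~\ref{thm:local}(a) implies their bound. For other initializations, some dependence on $R$ is unavoidable. On a cycle of equality factors with unit weights, $m^t=m^0+t$, and $m^0$ can be arbitrarily negative.

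\paragraph{A single run is not enough.}
Take two copies of the factor $x_1+x_2\le1$, and weights $(-1,-1+\eta)$ with $\eta>0$ small. Conditions C1, C2 and C3$^*$ hold, with $x^*=(1,0)$ and $\rho=\eta/2$. From $m^0=0$, induction gives $m^{2k}_{1\to\alpha}=-k\eta$ and $m^{2k+1}_{2\to\alpha}=-1+(k+1)\eta$ as long as $(k+1)\eta<1$. The belief of the first variable at iteration $2k+1$ is $1-2(k+1)\eta$. Hence BP still errs after about $w_{\max}/(2\rho)$ iterations, although $n=2$.

\paragraph{Scope.}
Theorem~\ref{thm:main} counts BP iterations in exact real arithmetic. Apart from one conjunction (the test) and one sum (the gap $\Gamma$) per stage, every operation is local to a variable or a factor. The theorem assumes C3$^*$ because the perturbations move the optimum; we do not prove its bound under C3 alone. It is a statement about BP, and it does not improve on the running times of specialized algorithms for the problems below.

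\section{Applications of Theorem \ref{thm:main}}\label{sec:app}

Most factors below have the form
\begin{equation}\label{eq:degree}
L\le a\cdot x_\alpha\le U,\qquad a\in\{\pm1\}^\alpha,\quad L,U\in\mathbb Z .
\end{equation}
These satisfy C3$^*$, by the argument of \cite[Lemma 3]{PS}. Let two solutions differ at $i$. If another differing coordinate has the opposite effect on $a\cdot x_\alpha$, swap both. Otherwise swap only $i$; the two new sums lie between the old ones. By total unimodularity, \eqref{eq:degree} and the box constraints describe $\cP_\alpha$. So for these factors \eqref{eq:lp} is the usual LP relaxation.

\subsection{Example I: Shortest Path, Assignment and Network Flow}

Consider min-cost flow with unit capacities and integer demands on a digraph with arc set $E$. This includes the shortest path and assignment LPs. Use one variable per arc and one flow conservation factor per vertex. The factors have the form \eqref{eq:degree}, and $\cP$ is integral \cite{Sch}.

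\begin{corollary}
For every feasible instance with real costs, Scaling BP finds a min-cost flow in $O(|E|^2\min\{|E|\log|E|,\log(2+|E|w_{\max}/\rho)\})$ expected iterations.
\end{corollary}

The bound in \cite{PS} is $O(|E|^{2.5}w_{\max}/\rho)$, and it requires a unique optimum. As in that paper, integer capacities can be represented by parallel arcs, which then count towards $|E|$.

\subsection{Example II: Matching, Edge Cover and Traveling Salesman}

On an undirected graph with edge set $E$, impose integer lower and upper bounds on the sum of the edge variables at each vertex. This covers the LP relaxations of matching, perfect matching, $b$-matching and edge cover, and the degree relaxation of the traveling salesman problem.

\begin{corollary}
For every feasible LP of this form, Scaling BP finds a half-integral optimum in $O(|E|^4\log|E|)$ expected iterations, for all real weights.
\end{corollary}

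No duplication of edges is needed. The corollary also applies to each of the intermediate LPs of \cite{APCS}.

\subsection{Example III: Odd Cycle Constraints and Cycle Packing}

Two other factors occur in \cite{PS}. The odd cycle factor accepts the vertex sets that are covered by a matching of a given cycle. If a vertex is covered by exactly one of two matchings, it is an end of an alternating path. Exchanging the matchings along this path swaps only the coordinates of its two ends. The cycle packing factor requires degree $0$ or $2$, and records the choice in a private variable. If two assignments have different degrees, swap all differing coordinates. If both have degree $2$, swap one edge for another. So C3$^*$ holds for both factors.

\begin{corollary}
For the GMs of \cite[Sections 4.3 and 4.7]{PS} with a feasible LP \eqref{eq:lp}, Scaling BP solves that LP in $O(n^4\log n)$ expected iterations, whether or not it is tight.
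\end{corollary}

\subsection{Example IV: Weighted Matroid Intersection}

Take two factors on the same $n$ variables, each accepting the bases of a matroid. Condition C3$^*$ is the symmetric exchange property of bases, and $\cP$ is integral by Edmonds' matroid intersection theorem; see \cite{Sch} for both. The minima in \eqref{eq:bp} are computed by the greedy algorithm.

\begin{corollary}
If the two matroids have a common base, Scaling BP minimizes any linear function over their common base polytope in $O(n^3\log n)$ expected iterations.
\end{corollary}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:local}}\label{sec:proof}

We first eliminate the private variables. For $x\in[0,1]^V$, let $\hat f_\alpha(x)$ be the least expectation of $f_\alpha$ over distributions on $\{0,1\}^{V_\alpha}$ with mean $x_{V_\alpha}$. The least cost of a point of $\cP$ with shared part $x$ is
\[
E_w(x)=\sum_{i\in V}w_ix_i+\sum_{\alpha\in F}\hat f_\alpha(x).
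\]
This is a polyhedral convex function with compact domain. Call $x$ a \emph{vertex} if it is the unique minimizer of $E_{w'}$ for some choice $w'$ of the shared weights. These points correspond to the vertices of the epigraph. So there are finitely many, and the minimizers of any $E_{w'}$ form the convex hull of the vertices among them. We say that $x$ has \emph{margin} $\kappa>0$ for $w$ if $E_w(y)-E_w(x)\ge\kappa\|y-x\|_1$ for all $y$.

If $E_w(x)<\infty$, let $S_\alpha(x)$ be the union of the supports of the distributions that attain $\hat f_\alpha(x)$. By averaging, one such distribution $\nu_\alpha$ has support exactly $S_\alpha(x)$. With $\lambda=\lambda(w,z)$, we have
\begin{equation}\label{eq:gap}
E_w(x)-D(w,z)=\sum_{\alpha\in F}\big(\mathbb E_{\nu_\alpha}f^\lambda_\alpha-\min f^\lambda_\alpha\big).
\end{equation}
The same identity holds with any other distributions that attain the values $\hat f_\alpha(x)$. If $x$ is optimal, it follows that $z\in Z(w)$ if and only if, for every $\alpha$, all points of $S_\alpha(x)$ minimize $f^\lambda_\alpha$.

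Write $u\oplus\gamma$ for $u$ with the coordinates in $\gamma$ flipped. Call $v$ an \emph{exchange point} of $f_\alpha$ if $f_\alpha(v)<\infty$ and the following holds. Whenever $f_\alpha(u)<\infty$ and $u_i\neq v_i$, there is a set $\gamma$ with $i\in\gamma\subset\{j:u_j\neq v_j\}$ and $|\gamma|\le2$ such that
\begin{equation}\label{eq:exch}
f_\alpha(u\oplus\gamma)+f_\alpha(v\oplus\gamma)\le f_\alpha(u)+f_\alpha(v).
\end{equation}
Inequalities of this kind are familiar from discrete convex analysis \cite{DW,Mur}. Since $(u\oplus\gamma)+(v\oplus\gamma)=u+v$, the same $\gamma$ works for every $f^c_\alpha$. If $\alpha$ has the exchange property at a cheapest extension of $v$, then $v$ is an exchange point. Indeed, swapping coordinates with a cheapest extension of $u$ preserves the total private weight. Call $x$ \emph{regular} if, for every $\alpha$, all points of $S_\alpha(x)$ are exchange points. Under C3$^*$, every $x$ with $E_w(x)<\infty$ is regular.

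The first two lemmas concern the LP. One generalizes the half-integrality of fractional matchings \cite{Bal}. The other is a proximity bound in the manner of \cite{CGST}.

\begin{lemma}\label{lem:vertex}
Let $x$ be a regular vertex and $H=\{i\in V:0<x_i<1\}$. Then $x_i=\frac12$ for $i\in H$. Each set $H\cap\alpha$ is partitioned into pairs, each with a sign $\tau\in\{\pm1\}$, so that the following hold.
\begin{itemize}
\item[(a)] $S_\alpha(x)$ consists of all $v$ that agree with $x$ outside $H$ and satisfy $v_i-\frac12=\tau(v_j-\frac12)$ for each pair $\{i,j\}$ of $\alpha$. For each such $v$, the uniform distribution on $v$ and $2x_{V_\alpha}-v$ attains $\hat f_\alpha(x)$.
\item[(b)] The pairs of all factors, viewed as edges on $H$, form disjoint cycles covering $H$. The product of the signs on each cycle is $-1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:prox}
Let $x$ be regular and optimal for $w$.
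\begin{itemize}
\item[(a)] Let $\delta\ge0$ and $\lambda=\lambda(w,z)$. If
\begin{equation}\label{eq:local}
f^\lambda_\alpha(v\oplus\gamma)-f^\lambda_\alpha(v)\ge-\delta
\qquad\text{for all }\alpha,\ v\in S_\alpha(x),\ |\gamma|\le2,
\end{equation}
then $\dist_\infty(z,Z(w))\le n\delta$.
\item[(b)] If $x$ is also optimal for $w'$, or if C3$^*$ holds, then every $z\in Z(w')$ satisfies $\dist_\infty(z,Z(w))\le n\|w-w'\|_\infty$.
\end{itemize}
\end{lemma}

The next lemma is the main statement about BP.

\begin{lemma}\label{lem:bp}
Let $x$ be regular, with margin $\kappa$ for $w$. Let $H$ be as in Lemma~\ref{lem:vertex}, and put $\sigma_i=1-2x_i$ for $i\in V$. Then $Z(w-\kappa\sigma)\subset Z(w)$. Call the messages \emph{settled} if, for some $z^*\in Z(w-\kappa\sigma)$,
\begin{equation}\label{eq:settled}
p_{i\alpha}=z^*_i\quad(i\in H),\qquad
\sigma_io_{i\alpha}(p_{i\alpha}-z^*_i)\ge0\quad(i\in V\setminus H)
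\end{equation}
for all $\alpha\in F_i$. With $R$ defined as in Theorem~\ref{thm:local}, BP with weights $w$ has the following properties.
\begin{itemize}
\item[(a)] The messages are settled after $\lceil4R/\kappa\rceil+4n$ consecutive rounds.
\item[(b)] If $H=\emptyset$, they are settled after $\lceil R/(2n\kappa)\rceil+1$ consecutive rounds, and also after any $t\ge R/\kappa+n$ iterations without restarts.
\item[(c)] Settled messages stay settled under iterations and restarts. They give the estimate $x$ on $V$, and the minimizers of $f_\alpha$ plus the incoming messages are exactly $S_\alpha(x)$. The output of a round that starts from settled messages passes the test.
\end{itemize}
\end{lemma}

The last three lemmas concern Scaling BP. In a stage with parameter $\eps$, put $\kappa=\eps/(12n)$. Call the stage \emph{good} if some point has margin $2\kappa$ for $w_1$.

\begin{lemma}\label{lem:iso}
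Under C3$^*$, each stage is good with probability at least $\frac12$, conditionally on the past.
\end{lemma}

\begin{lemma}\label{lem:jump}
Assume C3$^*$, and consider a good stage that starts with $\dist_\infty(z,Z(w))\le2n\eps$. Then the test in Step 2 is passed, and $\Delta=w\cdot\hat x-\OPT$ satisfies $\Delta\le n\eps$. If $\Delta<\kappa$, then $\Gamma\le144n^3\Delta$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $y_1,\dots,y_q\in\{0,\pm1,\pm2\}^n$ satisfy $0<w\cdot y_{k+1}\le(w\cdot y_k)/n$ for all $k<q$. Then $q<10n$.
\end{lemma}

We deduce the theorems first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the algorithm returns, then $\hat x$ is a half-integral point of $\cP$ and $w\cdot\hat x=D(w,\tilde z)$. So both outputs are optimal.

We claim that every stage starts with
\begin{equation}\label{eq:inv}
\dist_\infty(z,Z(w))\le2n\eps.
\end{equation}
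Fix a vertex $x$ that is optimal for $w$. Initially, $z=0$ satisfies \eqref{eq:local} with $\delta=\|w\|_1$, so \eqref{eq:inv} holds. A stage that fails the test changes nothing. If the test is passed, then $\hat z\in Z(w_1)$, and Lemma~\ref{lem:prox}(b) gives \eqref{eq:inv} for the pair $(\hat z,\eps/2)$. Moreover $E_w(x)-D(w,\tilde z)\le\Gamma$. Apply \eqref{eq:gap} with the two-point distributions of Lemma~\ref{lem:vertex}(a). It shows that every $v\in S_\alpha(x)$ is within $2\Gamma$ of minimizing $f_\alpha^{\lambda(w,\tilde z)}$. Lemma~\ref{lem:prox}(a) then gives \eqref{eq:inv} for the pair $(\tilde z,\Gamma)$. This proves the claim, so Lemma~\ref{lem:jump} applies to every good stage.

Let $\eps_k$, $\hat x^{(k)}$ and $\Delta_k$ belong to the $k$-th good stage. If $\Delta_k=0$, then $\Gamma=0$ and the algorithm returns. The parameter $\eps$ never increases, and if there is another good stage, then
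\begin{equation}\label{eq:decay}
\eps_{k+1}\le\min\{\eps_k/2,\ 144n^3\Delta_k\}.
\end{equation}
The second bound follows from Lemma~\ref{lem:jump} if $\Delta_k<\eps_k/(12n)$, and from $\eps_k\le12n\Delta_k$ otherwise. We now bound the number of good stages in two ways.

First, $\hat x^{(k)}$ is optimal for weights within $\eps_k$ of $w$, so $\Delta_k\le\eps_k\dist_1(\hat x^{(k)},X^*)$. Hence $\Delta_k=0$ once $\eps_k<\rho$. Since $\eps_k\le2^{1-k}nw_{\max}$, there are $O(\log(2+nw_{\max}/\rho))$ good stages.

Second, let $J=\lceil\log_2(288n^5)\rceil$. By \eqref{eq:decay},
\[
\Delta_{k+J}\le n\eps_{k+J}\le144n^4\,2^{1-J}\Delta_k\le\Delta_k/n.
\]
By Lemma~\ref{lem:vertex}(a), $x$ extends to a half-integral optimum $x^*$ of LP \eqref{eq:lp}. Then $2\Delta_k=w\cdot y_k$, where $y_k=2(\hat x^{(k)}-x^*)\in\{0,\pm1,\pm2\}^n$. Lemma~\ref{lem:count}, applied to every $J$-th term, shows that there are at most $10nJ+1=O(n\log n)$ good stages.

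Let $N$ be the smaller of these two deterministic bounds. By Lemma~\ref{lem:iso}, the expected number of stages is at most $2N$. Each stage uses at most $4n(2B+1)$ iterations, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $x$ be the shared part of $x^*$. It has margin $\rho$. Take any distributions attaining the values $\hat f_\alpha(x)$, and extend the points of their supports in any cheapest way. The means form an optimum of LP \eqref{eq:lp}, which must be $x^*$. Applied to the distributions $\nu_\alpha$, this shows that each $v\in S_\alpha(x)$ has a unique cheapest extension, and that this extension lies in the smallest face of $\cP_\alpha$ containing $x^*_\alpha$. So $x$ is regular. Applied to the two-point distributions of Lemma~\ref{lem:vertex}(a), it shows that $x^*$ is half-integral.

Lemma~\ref{lem:bp} with $\kappa=\rho$ now gives (a) and (b) for the shared variables and the prices. Under settled messages, the cheapest members of $\cR_\alpha$ are the cheapest extensions of the points of $S_\alpha(x)$. The point $x^*_\alpha$ is their average with positive coefficients. So they all equal $x^*_j$ at a private coordinate $j$ with $x^*_j\in\{0,1\}$, and they disagree at $j$ if $x^*_j=\frac12$. The private estimates are therefore correct too.
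\end{proof}

\subsection{Proof of Lemma \ref{lem:vertex}}

Let $x$ be the unique minimizer of $E_w$, let $z\in Z(w)$, and write $S_\alpha=S_\alpha(x)$. The coordinates that are not constant on $S_\alpha$ are exactly those of $H\cap\alpha$. Let $L_\alpha\subset\R^{H\cap\alpha}$ be the span of the differences of points of $S_\alpha$.

Let $u,v\in S_\alpha$, and take $\gamma$ as in \eqref{eq:exch}. In $\nu_\alpha$, move a small equal mass from $u$ and $v$ to $u\oplus\gamma$ and $v\oplus\gamma$. This keeps the mean and does not raise the cost. Hence
\begin{equation}\label{eq:closed}
u\oplus\gamma,\ v\oplus\gamma\in S_\alpha.
\end{equation}
By induction on the Hamming distance between $u$ and $v$, the space $L_\alpha$ is spanned by vectors with one or two nonzero entries, each $\pm1$. Join two coordinates if they form the support of one of these vectors. A connected component of size $k$ contributes at least $\max\{k-1,1\}$ to $\dim L_\alpha$. So $L_\alpha$ has codimension at most $|H\cap\alpha|/2$. Equality holds only if every component has size two and contributes dimension one.

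Suppose $d\in\R^H$ satisfies $d_{H\cap\alpha}\in L_\alpha$ for all $\alpha$. For small $\theta$, the restriction of $x+\theta d$ to $V_\alpha$ is the mean of a distribution on $S_\alpha$, because $\nu_\alpha$ has full support there. So $E_w(x+\theta d)=D(w,z)$, and uniqueness gives $d=0$. The codimensions therefore sum to at least $|H|=\sum_\alpha|H\cap\alpha|/2$, and equality holds for each $\alpha$.

Thus $H\cap\alpha$ splits into pairs, and $L_\alpha$ is defined by one equation $d_i=\tau d_j$ per pair. Together these \emph{pair equations} form a square nonsingular system on $\R^H$. Each element of $H$ lies in two pairs, so the pairs form cycles, possibly of length two. Nonsingularity means that each cycle has sign product $-1$. This proves (b).

For a pair $\{i,j\}$ of $\alpha$, the quantity $v_i-\tau v_j$ is constant on $S_\alpha$, while $v_i$ takes both values. This forces $v_i-\frac12=\tau(v_j-\frac12)$ on $S_\alpha$. By averaging, $(x_i-\frac12)_{i\in H}$ solves the pair equations, so it vanishes. Given $v\in S_\alpha$ and a pair $\{i,j\}$, choose $u\in S_\alpha$ with $u_i\ne v_i$. In \eqref{eq:closed}, a set $\gamma$ containing $i$ must be $\{i,j\}$. So $S_\alpha$ is closed under flipping any pair, which gives the description in (a). Finally, $f_\alpha^{\lambda(w,z)}$ is constant on $S_\alpha$. Hence all distributions on $S_\alpha$ with mean $x_{V_\alpha}$ have the same cost. \qed

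\subsection{Proof of Lemma \ref{lem:prox}}

Suppose first that \eqref{eq:local} holds with $\delta=0$. Let $v\in S_\alpha(x)$, and let $u\ne v$ have finite cost. By \eqref{eq:exch}, some $u\oplus\gamma$ is closer to $v$ and satisfies $f^\lambda_\alpha(u\oplus\gamma)\le f^\lambda_\alpha(u)$. By induction, $v$ minimizes $f^\lambda_\alpha$. So $Z(w)$ is exactly the solution set of \eqref{eq:local} with $\delta=0$. Each nontrivial inequality of this system has the form $a\cdot z\ge b$, where $a$ has one or two nonzero entries, each $\pm1$.

For general $\delta$, let $z'$ be the point of $Z(w)$ nearest to $z$ in the Euclidean norm, and put $y=z'-z$. Suppose that $\|y\|_\infty>n\delta$. Sort the numbers $|y_i|$ together with $0$. Two consecutive ones differ by more than $\delta$. So there is a nonempty set $U$ with
\[
|y_i|>\delta\quad\text{and}\quad|y_i|>|y_j|+\delta\qquad\text{for all }i\in U,\ j\notin U.
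\]
Let $d_i=\operatorname{sign}y_i$ on $U$, and $d_i=0$ elsewhere. An inequality that is tight at $z'$ has $a\cdot y\le\delta$. If $a\cdot d>0$, then every nonzero term $a_id_i$ equals $1$, and the choice of $U$ gives $a\cdot y>\delta$. So $a\cdot d\le0$ for all tight inequalities. For small $\theta>0$, the point $z'-\theta d$ then lies in $Z(w)$ and is closer to $z$. This contradiction proves (a).

If $x$ is optimal for $w'$ too, each $z\in Z(w')$ satisfies \eqref{eq:local} with $\delta=\|w-w'\|_\infty$, and (a) applies. Under C3$^*$, divide the segment from $w'$ to $w$ into finitely many pieces, on each of which one vertex stays optimal. Apply the preceding case to each piece and add the bounds. \qed

\subsection{Proof of Lemma \ref{lem:bp}}

Write $S_\alpha=S_\alpha(x)$. By the margin assumption, $x$ is optimal for $w-\kappa\sigma$. Fix any $z^*\in Z(w-\kappa\sigma)$, and put
\[
\lambda^*=\lambda(w,z^*),\qquad g_\alpha=f_\alpha^{\lambda^*}-\min f_\alpha^{\lambda^*}.
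\]
Let $k(u)$ be the number of $i\in V_\alpha\setminus H$ with $u_i\ne x_i$.

\begin{claim}\label{clm:margin}
We have $g_\alpha=0$ on $S_\alpha$, and $g_\alpha(u)\ge\frac\kappa2\max\{1,k(u)\}$ for $u\notin S_\alpha$. In particular, $z^*\in Z(w)$.
\end{claim}

\begin{proof}
Up to a constant, $f_\alpha^{\lambda^*}(u)$ equals $f_\alpha^{\lambda(w-\kappa\sigma,z^*)}(u)+\frac\kappa2k(u)$. Both terms are minimized by all points of $S_\alpha$. This proves everything except the bound for $u\notin S_\alpha$ with $k(u)=0$ and $f_\alpha(u)<\infty$.

For such a $u$, choose $v\in S_\alpha$. The pair equations are nonsingular. So there is $d\in\R^H$ with $d_{H\cap\alpha}-(u-v)\in L_\alpha$, and with $d_{H\cap\beta}\in L_\beta$ for all $\beta\ne\alpha$. Since $u\notin S_\alpha$, some pair of $\alpha$ has $|d_i-\tau d_j|\ge1$, and hence $\|d\|_1\ge1$. For small $\theta>0$, the point $x+\theta d$ is represented in $\alpha$ by a distribution with mass $\theta$ on $u$ and the rest on $S_\alpha$. In every other factor $\beta$ it is represented by a distribution on $S_\beta$. Therefore
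$\theta\kappa\le E_w(x+\theta d)-E_w(x)\le\theta g_\alpha(u)$.
\end{proof}

Put $h^t_{i\alpha}=m^t_{i\to\alpha}-\lambda^*_{i\alpha}=o_{i\alpha}(p^t_{i\alpha}-z^*_i)$. Since $\lambda^*_{i\alpha}+\lambda^*_{i\beta}=w_i$, the update \eqref{eq:bp} becomes
\begin{equation}\label{eq:h}
h^{t+1}_{i\beta}=\min_{u:u_i=1}G(u)-\min_{u:u_i=0}G(u),
\qquad G(u)=g_\alpha(u)+\sum_{j\in V_\alpha\setminus i}h^t_{j\alpha}u_j.
\end{equation}
A \emph{state} is a triple $a=(i,\alpha,s)$ with $i\in V$ and $\alpha\in F_i$, where $s=\sigma_i$ if $i\notin H$, and $s\in\{\pm1\}$ if $i\in H$. Thus $s$ is a direction in which $x_i$ can move within $[0,1]$. Define the errors
\[
e^t_a=-s\,h^t_{i\alpha},\qquad r^t=\max\{0,\max_ae^t_a\}.
\]
Condition \eqref{eq:settled} for our $z^*$ says exactly that $r^t=0$.

Let $a=(i,\beta,s)$ with $i\in H$ and $F_i=\{\alpha,\beta\}$, and let $\{i,j\}$ be the pair of $i$ in $\alpha$, with sign $\tau$. Put $\pi a=(j,\alpha,\tau s)$ and $\bar a=(i,\beta,-s)$. Then $e^t_{\bar a}=-e^t_a$ and $\pi\bar a=\overline{\pi a}$. The map $\pi$ takes one step along the cycle of $i$. If that cycle has length $\ell\le n$, Lemma~\ref{lem:vertex}(b) gives $\pi^\ell a=\bar a$.

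\begin{claim}\label{clm:step}
For each state $a=(i,\beta,s)$,
\[
e^{t+1}_a\le\begin{cases}
r^t-\kappa/2&\text{if }i\notin H,\\
\max\{e^t_{\pi a},\ r^t-\kappa/2\}&\text{if }i\in H.
\end{cases}
\]
In particular $r^{t+1}\le r^t$. If $H=\emptyset$, then $r^{t+1}\le\max\{0,r^t-\kappa\}$.
\end{claim}

\begin{proof}
Let $\alpha$ be the other factor of $i$. Choose $v\in S_\alpha$ with $1-2v_i=s$. Let $u$ minimize $G$ subject to $u_i\neq v_i$, and take $\gamma\ni i$ from \eqref{eq:exch}. By \eqref{eq:h},
\[
s\,h^{t+1}_{i\beta}\ge G(u)-G(u\oplus\gamma)\ge G(v\oplus\gamma)-G(v).
\]
If $\gamma=\{i\}$, this says $e^{t+1}_a\le-g_\alpha(v\oplus\gamma)$. If $\gamma=\{i,j\}$, it says
$e^{t+1}_a\le e^t_b-g_\alpha(v\oplus\gamma)$, where $b=(j,\alpha,1-2v_j)$ is a state.

If $v\oplus\gamma\notin S_\alpha$, Claim~\ref{clm:margin} gives $e^{t+1}_a\le r^t-\kappa/2$. Otherwise $i\in H$, the set $\gamma$ is its pair, and $b=\pi a$. If $H=\emptyset$, then $g_\alpha(v\oplus\gamma)\ge\kappa|\gamma|/2$, which gives the last assertion.
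\end{proof}

\begin{claim}\label{clm:round}
Let $r$ and $r'$ be the values of $r^0$ in two consecutive rounds. Then $r'\le\max\{r-\kappa/4,\kappa/4\}$. If $r\le\kappa/4$, then $r'=0$. If $H=\emptyset$, then $r'\le\max\{0,r-2n\kappa\}$.
\end{claim}

\begin{proof}
The restart replaces each $e_a$ by the midpoint of its range over $2n\le t\le4n$. So the last assertion follows from Claim~\ref{clm:step}. For a state with $i\notin H$, the new error is at most $r-\kappa/2$.

Let $a$ be a state with $i\in H$, on a cycle of length $\ell$. If $e_a^{2n+\ell}>r-\kappa/2$, then $\ell$ applications of Claim~\ref{clm:step} give
\[
e^{2n+\ell}_a\le e^{2n+\ell-1}_{\pi a}\le\dots\le e^{2n}_{\bar a}=-e^{2n}_a.
\]
In either case, the minimum of $e_a$ over the window is at most $\max\{r-\kappa/2,0\}$. Its maximum is at most $r$. So the new error is at most $\max\{r-\kappa/4,r/2\}\le\max\{r-\kappa/4,\kappa/4\}$.

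Now let $r\le\kappa/4$. Then $r^t-\kappa/2\le-\kappa/4\le e^t_{\pi a}$, so $e^{t+1}_a\le e^t_{\pi a}$. The same inequality for $\bar a$ shows that equality holds. Hence $e^{t+\ell}_a=-e^t_a$. For each $t$ in the window, $t+\ell$ or $t-\ell$ is also in the window. So the range of $e_a$ is symmetric about $0$, and the new error is $0$.
\end{proof}

By Lemma~\ref{lem:prox}(b), we can choose $z^*$ within distance $n\kappa$ of a point of $Z(w)$ that attains $R$. Then initially $r^0\le R+n\kappa$. Claims~\ref{clm:step} and~\ref{clm:round} give parts (a) and (b).

For part (c), take $z^*$ from \eqref{eq:settled}. The two claims show that $r^t=0$ persists. Thus $h^t_{i\alpha}=0$ for $i\in H$, and $q^t_{i\alpha}:=\sigma_ih^t_{i\alpha}\ge0$ for $i\notin H$. The belief of $i$ equals $h^{t+1}_{i\alpha}+h^{t+1}_{i\beta}$. It is zero on $H$. Elsewhere it has sign $\sigma_i$, since $q^{t+1}\ge\kappa/2$ by Claim~\ref{clm:step}. So the estimate is $x$. Up to a constant, $f_\alpha$ plus the incoming messages equals
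\[
g_\alpha(u)+\sum_{j\notin H:\,u_j\ne x_j}q^t_{j\alpha},
\]
which is zero on $S_\alpha$ and positive elsewhere. It remains to prove the following claim.

\begin{claim}\label{clm:dual}
The output $(\hat x,\hat z)$ of a round with $r^0=0$ passes the test.
\end{claim}

\begin{proof}
For $i\notin H$ with $F_i=\{\alpha,\beta\}$, equation \eqref{eq:h} now reads
\begin{equation}\label{eq:bf}
q^{t+1}_{i\beta}=\min_{u:u_i\ne x_i}\Big[g_\alpha(u)+\sum_{j\notin H\cup\{i\}:\,u_j\ne x_j}q^t_{j\alpha}\Big].
\end{equation}
Fix $v\in S_\alpha$. By \eqref{eq:exch} and the nonnegativity of $g_\alpha$ and $q^t$, any $u$ can be replaced by a point $v\oplus\gamma$, with $i\in\gamma$ and $|\gamma|\le2$, without increasing the bracket. So $q^{t+1}=\Phi(q^t)$ for a fixed map of the form
\[
\Phi(q)_a=\min\Big\{c_a,\ \min_b(c_{ab}+q_b)\Big\},\qquad c_a,c_{ab}\in[0,\infty],
\]
on at most $2n$ indices. This is the Bellman--Ford recursion.

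Let $\mu$ be the coordinatewise minimum of $q^t$ over $2n\le t\le4n$. We show that $\mu\le\Phi(\mu)$. The number $q^{2n+k}_a$ is the least cost of a walk from $a$ of one of two types. It has either exactly $k$ arcs and a terminal cost $q^{2n}_b$, or fewer than $k$ arcs and a terminal cost $c_b$, where $b$ is its last index. Take an optimal walk for $k=2n+1$ and delete its cycles. The cost does not increase, and at most $2n-1$ arcs remain. The shorter walk is admissible for some $k\le2n$. Hence $q^{4n+1}\ge\mu$. Since $\Phi$ commutes with coordinatewise minima,
$\Phi(\mu)=\min_{2n<t\le4n+1}q^t\ge\mu$.

On $H$ we have $\hat z_i=z^*_i$. For $i\notin H$ we have $p^t_{i\alpha}=z^*_i+o_{i\alpha}\sigma_iq^t_{i\alpha}$. So one price of $i$ stays at or above $z^*_i$, and the other stays at or below it. Writing $\beta(i)$ for the factor of $i$ other than $\alpha$, formula \eqref{eq:readoff} gives
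\[
\hat\lambda_{i\alpha}:=\lambda_{i\alpha}(w,\hat z)=\lambda^*_{i\alpha}+\tfrac12\sigma_i(\mu_{i\alpha}-\mu_{i\beta(i)}).
\]
Consequently, for $v\in S_\alpha$ and $|\gamma|\le2$,
\begin{equation}\label{eq:flip}
f_\alpha^{\hat\lambda}(v\oplus\gamma)-f_\alpha^{\hat\lambda}(v)
=g_\alpha(v\oplus\gamma)+\frac12\sum_{i\in\gamma\setminus H}(\mu_{i\alpha}-\mu_{i\beta(i)}).
\end{equation}
We check that this is nonnegative, using $\mu\le\Phi(\mu)$ and the choice $u=v\oplus\gamma$ in \eqref{eq:bf}. The case $\gamma\subset H$ is clear. If $\gamma\setminus H=\{i\}$, then $\mu_{i\beta(i)}\le g_\alpha(v\oplus\gamma)$ and $\mu_{i\alpha}\ge0$. If $\gamma\setminus H=\{i,j\}$, average the two inequalities
\[
\mu_{i\beta(i)}\le g_\alpha(v\oplus\gamma)+\mu_{j\alpha},\qquad
\mu_{j\beta(j)}\le g_\alpha(v\oplus\gamma)+\mu_{i\alpha}.
\]
So \eqref{eq:flip} is nonnegative, and Lemma~\ref{lem:prox}(a) gives $\hat z\in Z(w)$.

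In particular, all points of $S_\alpha$ minimize $f_\alpha^{\hat\lambda}$. On the points that agree with $x$ outside $H$, this function differs from $g_\alpha$ by a constant. Hence the minimizers among those points are exactly $S_\alpha$. This set is closed under $v\mapsto2x_{V_\alpha}-v$, so every factor accepts.
\end{proof}

Lemma~\ref{lem:bp} follows. \qed

\subsection{Proof of Lemma \ref{lem:iso}}

Put $s=2\kappa=\eps/(6n)$. For a vertex $x$, let $C^0_x\subset\R^V$ be the convex set of shared weights for which $x$ is the unique minimizer. These sets cover $\R^V$ except for parts of finitely many hyperplanes.

A line parallel to the $i$-th axis meets at most three of them. Indeed, if $x_i=y_i$, then $E_{w'}(x)-E_{w'}(y)$ is constant as $w'$ moves along the line. So for $x\neq y$ the line cannot meet both $C^0_x$ and $C^0_y$. By Lemma~\ref{lem:vertex}, $x_i$ has only three possible values.

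Number the shared variables $1,\dots,|V|$. Let $C^i_x$ be the set of points that stay in $C^{i-1}_x$ whenever coordinate $i$ is changed by at most $s$. These sets are convex. So $C^{i-1}_x\setminus C^i_x$ meets each line parallel to the $i$-th axis in length at most $2s$, and the union over $x$ meets it in length at most $6s$. Conditioning on the other coordinates, the shared part of $w_1$ lies in this union with probability at most $6s/(2\eps)$.

Therefore, with probability at least $1-3ns/\eps=\frac12$, it lies in $C_x^{|V|}$ for some $x$. Then, for each $y$, the point $x$ is optimal for the weights $w_1-s\operatorname{sign}(y-x)$. This says that $E_{w_1}(y)-E_{w_1}(x)\ge s\|y-x\|_1$. \qed

\subsection{Proof of Lemma \ref{lem:jump}}

We need to compare two runs of BP with nearby weights.

\begin{claim}\label{clm:lip}
Assume C3$^*$. If $p^t$ and $\tilde p^t$ are the prices in two runs with weights $w$ and $\tilde w$, then
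$\|p^{t+1}-\tilde p^{t+1}\|_\infty\le\|p^t-\tilde p^t\|_\infty+\|w-\tilde w\|_\infty$.
\end{claim}

\begin{proof}
Let $G$ and $\tilde G$ be the functions minimized in \eqref{eq:bp} for the message from $\alpha$ to $i$ in the two runs. Let $u$ minimize $G$ subject to $u_i=1$, and let $v$ minimize $\tilde G$ subject to $v_i=0$. With $\gamma\ni i$ from \eqref{eq:exch},
\[
m^t_{\alpha\to i}\ge G(u)-G(u\oplus\gamma)\ge G(v\oplus\gamma)-G(v),\qquad
\tilde m^t_{\alpha\to i}\le\tilde G(v\oplus\gamma)-\tilde G(v).
\]
The set $\gamma\setminus\{i\}$ has at most one element. So $\tilde m^t_{\alpha\to i}-m^t_{\alpha\to i}$ is at most the largest absolute difference between incoming messages. That is at most $\|p^t-\tilde p^t\|_\infty+\frac12\|w-\tilde w\|_\infty$. The same holds with the runs exchanged. Finally, $o_{i\beta}p^{t+1}_{i\beta}=w_i/2+m^t_{\alpha\to i}$.
\end{proof}

Let $x$ have margin $2\kappa$ for $w_1$, and put $\eta=1/(12n)$. Since $\|w_1-w_{1-\eta}\|_\infty\le\kappa$, the point $x$ has margin $\kappa$ for both weight vectors. By Lemma~\ref{lem:prox}(b), Steps 2 and 3 start with $R\le3n\eps$. Now
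\[
\lceil4R/\kappa\rceil+4n\le144n^2+4n<150n^2.
\]
If $\cP$ is integral, then so is $x$, and $\lceil R/(2n\kappa)\rceil+1\le18n+1<20n$. In both cases, Lemma~\ref{lem:bp} shows that the last round of each step starts from settled messages. So the test is passed, $\hat x$ has shared part $x$, and
\[
\hat z\in Z(w_1),\qquad\hat z'\in Z(w_{1-\eta}).
\]
Since $\hat x$ is optimal for $w_1$, we have $w\cdot\hat x=E_w(x)$ and $\Delta\le n\eps$.

Suppose now that $\Delta<\kappa$, and fix $\theta\in(\Delta/\kappa,1]$. Every vertex $y\ne x$ has $\|y-x\|_1\ge\frac12$, so
\begin{align*}
E_{w_\theta}(y)-E_{w_\theta}(x)
&=(1-\theta)\big(E_w(y)-E_w(x)\big)+\theta\big(E_{w_1}(y)-E_{w_1}(x)\big)\\
&\ge-\Delta+\theta\kappa>0.
\end{align*}
Thus $x$ is the unique minimizer of the polyhedral function $E_{w_\theta}$. It therefore has some margin $\kappa'\in(0,\eps]$ for $w_\theta$. We shall compare Step 4 with a round for the weights $w_\theta$ that starts from settled messages.

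Let $H$ and $\sigma$ belong to $x$. For each pair $\{i,j\}$ of each factor $\alpha$, fix $v\in S_\alpha(x)$ and consider the equation
$f_\alpha^\lambda(v\oplus\{i,j\})=f_\alpha^\lambda(v)$, where $\lambda=\lambda(w_\phi,z)$.
These equations form a square linear system in $z_H$. Its matrix does not depend on $\phi$, and its right side is affine in $\phi$. With $F_i=\{\alpha,\beta\}$, the homogeneous equation of the pair is $o_{i\beta}z_i=\tau o_{j\alpha}z_j$. Following a cycle and using Lemma~\ref{lem:vertex}(b), we see that the system is nonsingular. Its solution $\zeta(\phi)$ is thus affine in $\phi$. Whenever $x$ is optimal for $w_\phi$, every point of $Z(w_\phi)$ equals $\zeta(\phi)$ on $H$.

In particular, $\hat z_H=\zeta(1)$ and $\hat z'_H=\zeta(1-\eta)$. So Step 4 starts from $\zeta(0)$ on $H$. Lemma~\ref{lem:prox}(b) gives $\|\zeta(1)-\zeta(1-\eta)\|_\infty\le n\eta\eps$, and hence
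\begin{equation}\label{eq:zeta}
\|\zeta(\theta)-\zeta(0)\|_\infty\le n\theta\eps.
\end{equation}

By Lemma~\ref{lem:prox}(b) again, there is $z^*\in Z(w_\theta-\kappa'\sigma)$ with $\|z^*-\hat z\|_\infty\le2n\eps$. By Lemma~\ref{lem:bp}, $z^*\in Z(w_\theta)$, so $z^*_H=\zeta(\theta)$. Consider a round with weights $w_\theta$ that starts from $\zeta(\theta)$ on $H$ and from the prices of Step 4 elsewhere. These messages are settled, because for $i\notin H$
\[
\sigma_io_{i\alpha}(p_{i\alpha}-z^*_i)=\sigma_io_{i\alpha}(\hat z_i-z^*_i)+2n\eps\ge0.
\]
By Lemma~\ref{lem:bp}(c), this round outputs some $z''\in Z(w_\theta)$. By \eqref{eq:zeta} and Claim~\ref{clm:lip}, its prices stay within $5n\theta\eps$ of those of Step 4. Formula \eqref{eq:readoff} then gives $\|\tilde z-z''\|_\infty\le5n\theta\eps$, and so
\[
\|\lambda(w,\tilde z)-\lambda(w_\theta,z'')\|_\infty\le6n\theta\eps.
\]
For $(w_\theta,z'')$, each term of \eqref{eq:gap} is zero. For $(w,\tilde z)$, the term of $\alpha$ is therefore at most $6n\theta\eps|V_\alpha|$. Summing gives $\Gamma\le12n^2\theta\eps$. Letting $\theta$ decrease to $\Delta/\kappa=12n\Delta/\eps$, we obtain $\Gamma\le144n^3\Delta$. \qed

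\subsection{Proof of Lemma \ref{lem:count}}

This is a variant of a lemma of Goemans, presented in \cite{Rad}. Suppose that $q\ge10n$, and keep the first $10n$ vectors. Consider the $n^{10n}$ sums $\sum_ka_ky_k$ with $a_k\in\{0,\dots,n-1\}$. Their inner products with $w$ are distinct, because $(n-1)\sum_{l>k}w\cdot y_l<w\cdot y_k$ for every $k$. So the sums are distinct. Each coordinate of such a sum is an integer of absolute value at most $20n(n-1)$, so it has at most $40n^2$ possible values. Hence $n^{10n}\le(40n^2)^n$, that is, $n^8\le40$. This is false for $n\ge2$. \qed

\section{Conclusion}

When each variable lies in at most two factors and the factors have the exchange property everywhere, slow convergence, ties and fractional optima are obstacles only to a single run of BP. With restarts and decreasing noise, the same updates solve the LP exactly in an expected number of iterations that is polynomial in the number of variables alone. We leave open whether the noise can be dispensed with, and whether such a bound holds when the exchange property is assumed only at the optimum.

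\end{document}
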